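# Minimax rates for multinomial logistic regression with dependent point patterns and an unbounded background

Claude

*Autonomous unpublished manuscript*

## Abstract

Multinomial logistic regression for multivariate point patterns eliminates an unknown background intensity shared by all types of points. Hessellund, Xu, Guan and Waagepetersen proved that it converges at the root-$n$ rate for dependent points with bounded intensities. We determine how far boundedness can be relaxed. The window consists of $n$ unit cells, each with background mass at least one. We assume finite-range dependence, bounded normalized joint intensities up to a fixed order, and bounded non-degenerate covariates, which for the lower bounds are constant on cells. For every distribution $F$ of the cell masses we find the minimax error for the regression parameters, up to constants that depend on neither $F$ nor $n$. The lower bound holds for Cox processes with known isotropic cross pair correlation functions. It is attained, without knowledge of $F$, by capping the weight of each cell. For fixed $F$, root-$n$ estimation is possible exactly when $F$ has a finite second moment. Under a bound on the $\alpha$th moment of the cell masses, the minimax rate is $n^{-(1-1/\alpha)}$ for $1<\alpha\le2$ and $1/\log n$ for $\alpha=1$, and no estimator is uniformly consistent for $\alpha<1$.

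*Keywords:* Adaptive estimation, Cox process, hot spots, minimax lower bound, multinomial logistic regression, multivariate point process.

## 1 Introduction

Street crime is very unevenly spread. A small share of the street segments in a city accounts for much of it (Weisburd, 2015), and crime counts over city regions approximately follow power laws (Oliveira et al., 2017). Hessellund et al. (2019), henceforth HXGW, deal with urban heterogeneity by giving the intensities of all types of points a common unspecified factor, as in Diggle and Rowlingson (1994). This background cancels from a multinomial composite likelihood. HXGW show that the resulting estimator of covariate effects is asymptotically normal even when the points are dependent within and between types.

Their condition C2 requires bounded intensities, which excludes heavy-tailed hot spots. This may look like a technical convenience, since hot spots only add data and could be down-weighted. The difficulty is that a high count can come either from a large background or from a random cluster, an ambiguity that goes back to Bartlett (1964). Clusters may favour some types, so weights based on counts create bias.

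We show that this difficulty limits every estimator, and we find the limit. Divide the window into $n$ unit cells, each with background mass at least one. Assume finite-range dependence, bounded normalized joint intensities up to order $m\ge2$, and bounded non-degenerate covariates. For cellwise constant covariates, Theorem 1 gives an explicit lower bound for every distribution of the cell masses. Theorem 2 shows that a single estimator attains all these bounds. When the $\alpha$th moment of the cell masses is bounded, the outcome is as follows.

| Moment | Minimax rate | Estimator of HXGW |
|---|---|---|
| $\alpha\ge2$ | $n^{-1/2}$ | rate optimal |
| $1<\alpha<2$ | $n^{-(1-1/\alpha)}$ | rate optimal |
| $\alpha=1$ | $1/\log n$ | can be inconsistent |
| $0<\alpha<1$ | no uniformly consistent estimator | |

The loss needs both dependence and an unknown background. If the process is Poisson, or if the background is observed, the rate $n^{-1/2}$ is attainable whatever the tails.

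To our knowledge, earlier theory for this model and its relatives concerns the root-$n$ regime. Xu et al. (2019) and Chu et al. (2022) reduce the asymptotic variance by quasi-likelihood. Lin et al. (2024) derive an efficiency bound for semi-parametric Poisson processes, and Jensen et al. (2025) treat locally stable Markov models with an unspecified common factor. Closest in spirit is the study of regression with power-law cluster sizes by Chiang et al. (2023). They obtain non-normal limits, propose inverse-size weights, and note that trimming large clusters can cause bias. Our lower bound concerns all estimators.

The exponent $1-1/\alpha$ is familiar from heavy-tailed mean estimation (Bubeck et al., 2013; Devroye et al., 2016), where Dang et al. (2023) give bounds for each individual distribution. In that problem the tail is part of the target. Here every cell obeys the regression model with the same parameter, so ordinary cells would determine it at the root-$n$ rate if they could be recognized. Our construction therefore changes the parameter in every cell, and arranges for the effects to cancel between cells of different masses.

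Section 2 sets up the model and Section 3 defines the estimator. The main theorems are in Section 4, examples in Section 5, and limitations in Section 6. Proofs are in the Appendix.

## 2 Background on multivariate point processes

Let $X=(X_1,\dots,X_p)$, $p\ge2$, be a multivariate point process on $\mathbb R^d$. It is observed in $W=A_1\cup\dots\cup A_n$, where the *cells* $A_k$ are distinct half-open unit cubes centred at points of $\mathbb Z^d$. For a known non-random covariate $\mathbf z(u)\in\mathbb R^q$, the intensities are

$$\lambda_i(u)=\lambda_0(u)\exp[\beta_i^{\mathsf T}\mathbf z(u)],\qquad i=1,\dots,p,\qquad \beta_p=0. \tag{2.1}$$

This is the model of HXGW with the baseline covariate effect absorbed in $\lambda_0$. The target is $\beta=(\beta_1^{\mathsf T},\dots,\beta_{p-1}^{\mathsf T})^{\mathsf T}$.

The normalized joint intensities of order $r$ are defined by

$$\mathrm E\sum^{\ne}_{u_1\in X_{i_1},\dots,u_r\in X_{i_r}}h(u_1,\dots,u_r)=\int h\,g_{i_1\cdots i_r}\prod_{a=1}^r\lambda_{i_a}(u_a)\,\mathrm du_1\cdots\mathrm du_r$$

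for $h\ge0$. For $r=2$ they are the cross pair correlation functions (PCFs). A Cox process with random intensities $\lambda_iY_i$, where $\mathrm EY_i(u)=1$, has $g_{i_1\cdots i_r}=\mathrm E\prod_aY_{i_a}(u_a)$. We call $Y$ its latent field.

The background may be fixed or random. If it is random, all intensities refer to the conditional law of $X$ given $\lambda_0$. Define the *cell masses* and their distribution by

$$L_k=\int_{A_k}\lambda_0(u)\,\mathrm du,\qquad F=\frac1n\sum_{k=1}^n\mathrm P(L_k\in\cdot).$$

For a fixed background, $F$ is the empirical distribution of the cell masses.

## 3 Capped multinomial logistic regression

### 3.1 The capped composite likelihood

Let $\mathrm p_i(u;\beta)=\exp[\beta_i^{\mathsf T}\mathbf z(u)]/\sum_l\exp[\beta_l^{\mathsf T}\mathbf z(u)]$, and let $N_k$ be the total number of points in $A_k$. For weights $w_k\ge0$ consider

$$\mathcal L(\beta)=\sum_{k=1}^nw_k\sum_{i=1}^p\sum_{u\in X_i\cap A_k}\log\mathrm p_i(u;\beta). \tag{3.1}$$

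HXGW use $w_k=1$. We use $w_k(T)=\min(1,T/N_k)$, so that no cell counts for more than $T$ points.

### 3.2 Choice of the cap

Fix an integer $m\ge2$. For a distribution $F$ on $[0,\infty)$ and $T\ge1$, put

$$H_j(T)=\int\min(1,\ell/T)^j\,F(\mathrm d\ell),$$

$$\varepsilon_n(T;F)=\frac{H_m(T)+\sqrt{H_2(T)/n}+1/n}{H_1(T)},\qquad \varepsilon_n(F)=\min_{T\ge1}\varepsilon_n(T;F). \tag{3.2}$$

The term $H_m/H_1$ accounts for the bias from capping, and the remaining terms for sampling error. Unless $F$ is concentrated at zero, the criterion is continuous and tends to infinity with $T$, so the minimum exists. For $F$ on $[1,\infty)$ we have $n^{-1/2}\le\varepsilon_n(F)\le3$.

Let $\widehat F$ be the empirical distribution of $N_1,\dots,N_n$, and let $\widehat T$ be the smallest minimizer of $\varepsilon_n(T;\widehat F)$. The *capped estimator* $\widehat\beta$ maximizes (3.1) with weights $w_k(\widehat T)$. We set it to zero if there is no unique maximizer.

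## 4 Minimax properties

Fix $K\ge1$. Let $\mathcal P_n(F)$ be the class of laws of $(\lambda_0,X)$ that satisfy (2.1), have mass distribution $F$, and meet the following conditions.

- **B1** $\|\beta\|\le K$, $\sup_u\|\mathbf z(u)\|\le K$, and $1\le L_k<\infty$ for all $k$.
- **B2** The normalized joint intensities of orders up to $m$ are bounded by $K$ and invariant under rigid motions.
- **B3** The restrictions of $(\lambda_0,X)$ to two subsets of $W$ at distance greater than $K$ are independent.
- **B4** For every $T\ge1$,
$$\mathrm E\sum_k\min(1,T/L_k)\int_{A_k}\mathbf z\mathbf z^{\mathsf T}\lambda_0\,\mathrm du\ \succeq\ K^{-1}\,\mathrm E\sum_k(L_k\wedge T)\,I_q.$$

B2 corresponds to the isotropy assumption and condition N2 of HXGW, and B3 is a stronger form of their mixing condition N1. B4 takes the place of their C4 and is automatic when $\mathbf z\equiv1$. There is no upper bound on $\lambda_0$.

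Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $d,p,q,m,K$. We call $r_n$ the *minimax rate* over a sequence of classes if two statements hold. Some estimator has error $O_P(r_n)$ uniformly over the classes. For large $n$, every estimator has error at least $cr_n$ with probability at least $1/4$ under some member.

### 4.1 A lower bound for all estimators

The lower bounds use one further condition.

- **B5** $K\ge K_0(d,m)$, the constant given in Section A.1. The covariate is bounded by $K$ and equals a constant $\mathbf z_k$ on $A_k$, and $n^{-1}\sum_k\mathbf z_k\mathbf z_k^{\mathsf T}\succeq K^{-1}I_q$.

Piecewise constant covariates are common. Six of the seven covariates in the crime study of HXGW are constant on census tracts.

**Theorem 1.** *Assume B5. There is $c>0$ with the following property. Let $n\ge1$, let $F$ be any distribution on $[1,\infty)$, and let $\beta,\beta'$ have norm at most $K$ and satisfy $\|\beta-\beta'\|\le c\,\varepsilon_n(F)$. Then $\mathcal P_n(F)$ has two members, with parameters $\beta$ and $\beta'$, such that:*

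*(a) the background is positive, has the same law under both, and has independent cell masses with law $F$;*

*(b) given the background, $X$ is a Cox process whose normalized joint intensities up to order $m$ are fixed functions, depending only on $d,p,m$;*

*(c) the two laws of $X\cap W$ are within total variation distance $1/4$.*

*Hence every estimator has error at least $\|\beta-\beta'\|/2$ with probability at least $3/8$ under one of the two.*

The direction of $\beta-\beta'$ is arbitrary, so the bound applies to each coefficient separately. By (a) and (b), it remains valid when $F$ and all the cross PCFs are known. The proof is in Section A.

### 4.2 Adaptivity of the capped estimator

**Theorem 2.** *For each $\gamma\in(0,1)$ there is $C_\gamma$, depending only on $\gamma,d,p,q,m,K$, such that whenever $\varepsilon_n(F)\le1/C_\gamma$, every member of $\mathcal P_n(F)$ satisfies*

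$$\mathrm P\big(\|\widehat\beta-\beta\|>C_\gamma\,\varepsilon_n(F)\big)\le\gamma.$$

The proof, in Section B, uses neither B5 nor the invariance in B2. If $\widehat\beta$ is projected on the ball of radius $K$, its error is at most $2K$, and the restriction on $\varepsilon_n(F)$ can be dropped by enlarging $C_\gamma$. Thus, under B5, **$\varepsilon_n(F_n)$ is the minimax rate over $\mathcal P_n(F_n)$ for every sequence of distributions $F_n$ on $[1,\infty)$.**

Neither dependence nor an unknown background causes any loss of rate by itself.

**Proposition 1.** *Assume B1–B3, and B4 for $T=1$. If $\lambda_0$ is observed, or if $X$ is multivariate Poisson given $\lambda_0$, then $\beta$ can be estimated with error $O_P(n^{-1/2})$, uniformly in $F$.*

This proposition and the results below are proved in Section C.

## 5 Examples

Constants in this section may also depend on $\alpha$ and $M$.

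### 5.1 A fixed mass distribution

**Corollary 1.** *Assume B5, fix $F$ on $[1,\infty)$, and consider the classes $\mathcal P_n(F)$.*

*(a) A uniformly consistent estimator exists if and only if $\inf_{T\ge1}H_m(T)/H_1(T)=0$.*

*(b) The minimax rate is $n^{-1/2}$ if and only if $\int\ell^2F(\mathrm d\ell)<\infty$.*

*(c) For the Pareto law $F((t,\infty))=t^{-\alpha}$, $t\ge1$, the minimax rate is $\sqrt{\log n/n}$ if $\alpha=2$, $n^{-(1-1/\alpha)}$ if $1<\alpha<2$, $1/\log n$ if $\alpha=1$, and $1$ if $0<\alpha<1$.*

### 5.2 Non-random backgrounds with a moment bound

For $\alpha>0$ and $M>1$, let $\mathcal M_n(\alpha,M)$ consist of the models (2.1) with non-random $\lambda_0$ that satisfy B1–B3, B4 for $T=1$, and $n^{-1}\sum_kL_k^\alpha\le M$.

**Corollary 2.** *Under B5, the minimax rate over $\mathcal M_n(\alpha,M)$ is $n^{-1/2}$ if $\alpha\ge2$, $n^{-(1-1/\alpha)}$ if $1<\alpha<2$, $1/\log n$ if $\alpha=1$, and $1$ if $\alpha<1$. The capped estimator attains it for $\alpha\ge1$. The unweighted estimator attains it for $\alpha>1$. For $\mathbf z\equiv1$, there are members of $\mathcal M_n(1,M)$ along which the unweighted estimator is inconsistent while the capped estimator has error $O_P(n^{-1/2})$.*

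The case $\alpha=1$ is a natural one. Its moment condition says only that the expected number of points is of the order of the volume of the window.

### 5.3 Fully stationary latent fields

The latent fields in Theorem 1 have motion invariant moments up to order $m$, but their laws need not be stationary. The root-$n$ rate also fails under full stationarity.

**Proposition 2.** *Let $\mathbf z\equiv1$, $K\ge K_0$, and let $F$ be Pareto with index $\alpha\in(0,2)$. Consider the Cox processes in $\mathcal P_n(F)$ whose latent field is stationary, isotropic and independent of $\lambda_0$. Every estimator has error at least $c\,n^{-(m-1)/(2m-\alpha)}$ with probability at least $3/8$ under one of them.*

The exponent $(m-1)/(2m-\alpha)$ is less than $1/2$ for every $m$. In this proposition the PCFs are not assumed known.

## 6 Concluding remarks

Under B1–B5, the bounded intensities of HXGW can be weakened to a second moment bound on the cell masses without loss of rate. They can be weakened to a first moment bound without loss of consistency, provided the estimator is changed. Neither moment exponent can be lowered.

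Our results concern rates and provide no limit distribution or confidence intervals for the capped estimator. The upper bound assumes finite-range dependence. The least favourable backgrounds are nearly zero on part of each cell, so the lower bound does not cover classes with a pointwise lower bound on $\lambda_0$. We do not know whether the exponent in Proposition 2 is sharp.

# Appendix

Throughout, $L$ has law $F$ and $G_j(T)=\mathrm E(L\wedge T)^j=T^jH_j(T)$. We write $\delta_t$ for the unit mass at $t$. Lemmas 2–5 are stated and proved in Section D.

## A Proof of Theorem 1

We use Le Cam's two-point method with mixtures (see Tsybakov, 2009).

### A.1 A family of Cox processes

Let $Q$ be uniform on the grid $\{\frac12,\frac12+\frac1m,\dots,\frac32\}^p$. Its mean is $(1,\dots,1)$. For a multi-index $\kappa$ write $\mu_\kappa=\int x^\kappa\,\mathrm dQ$.

Let $\Xi$ be the Matérn hard-core process consisting of those points of a unit rate Poisson process that have no other point within distance $\sqrt d$. Place a ball of radius $1/5$ around each point of $\Xi$. The balls are disjoint, and they cover any given location with a probability $v=v(d)>0$. Give each ball a mark in $(0,\infty)^p$. Let $Y(u)$ be $v^{-1}$ times the mark of the ball containing $u$, and zero outside the balls. With independent marks of law $Q$, this is a stationary isotropic field $Y^Q$ with mean $(1,\dots,1)$. Set

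$$K_0=\max\{3\sqrt d,\ 2(3/v)^m\}.$$

Let $A_k^\circ$ be the cube of side $1/2$ concentric with $A_k$. A ball meets at most one of these cubes, because $2/5<1/2$. Each cube meets at most one ball, because $\sqrt d/2+2/5<\sqrt d$.

Take independent pairs $(L_k,\xi_k)$, independent of the Poisson process, with $L_k\sim F$ and

$$\mathrm E[\xi_k^\kappa\mid L_k]=\mu_\kappa,\qquad|\kappa|\le m. \tag{A.1}$$

Give the mark $\xi_k$ to the ball meeting $A_k^\circ$, if there is one. Give independent $Q$-marks to all other balls. For $\eta\in(0,1]$ put

$$\lambda_0=\eta+2^d\sum_k(L_k-\eta)1_{A_k^\circ}, \tag{A.2}$$

which has cell masses $L_k$. Let $X$ be the Cox process with random intensities $\lambda_0\exp(\beta_i^{\mathsf T}\mathbf z)Y_i$.

Given $\Xi$ and $\lambda_0$, the marks are independent and share their moments up to order $m$ with $Q$. Given $\lambda_0$, the field $Y$ therefore has the same moments up to order $m$ as $Y^Q$. This gives (2.1), B2, and parts (a) and (b) of the theorem.

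The restriction of $(\lambda_0,X)$ to a set $E$ is determined by the marked Poisson points within $\sqrt d+1/5$ of $E$, the pairs $(L_k,\xi_k)$ of cells within $2/5$ of $E$, and the conditional Poisson sampling on $E$. Sets more than $3\sqrt d$ apart share none of these. So B3 holds, both unconditionally and given $\lambda_0$. The left side of B4 equals $G_1(T)\sum_k\mathbf z_k\mathbf z_k^{\mathsf T}$, so B4 follows from B5. The model thus belongs to $\mathcal P_n(F)$.

Replacing $\eta$ by $0$ changes the random intensities by at most $C\eta n$ in expected $L^1(W)$ norm. It therefore changes the law of $X\cap W$ by at most $C\eta n$ in total variation. As $\eta$ can be arbitrarily small, it suffices to prove (c) for $\eta=0$ with $1/8$ in place of $1/4$.

### A.2 Two laws for a single cell

**Lemma 1.** *There are $\omega_0,C>0$, depending only on $p,m$, with the following property. Let $0<\omega\le\omega_0$, and let $\theta\in(0,\infty)^p$ satisfy $\max_i|\log\theta_i|\le\omega\,\varepsilon_n(F)$. Then there are probability kernels $(P_\ell)_{\ell\ge1}$ and $(P'_\ell)_{\ell\ge1}$ on $(0,\infty)^p$ such that*

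$$\int x^\kappa\,\mathrm dP_\ell=\ell^{|\kappa|}\mu_\kappa,\qquad\int x^\kappa\,\mathrm dP'_\ell=\ell^{|\kappa|}\theta^\kappa\mu_\kappa,\qquad|\kappa|\le m, \tag{A.3}$$

*and the mixtures $P=\int P_\ell F(\mathrm d\ell)$ and $P'=\int P'_\ell F(\mathrm d\ell)$ satisfy $\chi^2(P'\|P)\le C\omega^2/n$.*

The proof changes the moments of each cell at its own scale. It then cancels most of these changes using other cells, in a way that leaves the moments of those cells untouched.

*Proof.* Write $\varepsilon=\varepsilon_n(F)$, and recall that $\varepsilon\le3$. We take $\omega_0\le1/2$.

*Step 1: the largest scale.* Let $\tau$ be the smallest $T\ge1$ with $H_m(T)\le\sqrt{H_2(T)/n}$. It exists because $H_m\le H_2\to0$. Equality holds at $\tau$, by continuity and $H_j(1)=1$. For $T\le\tau$ we have $H_m\ge\sqrt{H_2/n}\ge\sqrt{H_m/n}$, and hence $H_m\ge1/n$. By (3.2),

$$H_1(T)/H_m(T)\le3/\varepsilon,\qquad1\le T\le\tau. \tag{A.4}$$

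Put $\bar L=L\wedge\tau$ and $a=\mathrm E\bar L/\mathrm E\bar L^2$. Then $a\tau=H_1(\tau)/H_2(\tau)$, so (A.4) and the equality at $\tau$ give

$$1\le a\tau\le\frac3\varepsilon,\qquad\varepsilon^2a^2\,\mathrm E\bar L^2=\frac{\varepsilon^2H_1(\tau)^2}{H_2(\tau)}\le\frac9n. \tag{A.5}$$

*Step 2: the part to be cancelled.* For $j=1,\dots,m$ let $a_j=\mathrm E[L^j1(L\le\tau)]/\mathrm E\bar L^{j+1}$. Log-convexity of moments gives $a_j\le\mathrm E\bar L^j/\mathrm E\bar L^{j+1}\le a$. Define a signed measure on $[1,\tau]$, of total mass zero, by

$$\sigma_j(B)=\mathrm E\big[\{L^j1(L\le\tau)-a_j\bar L^{j+1}\}\,1(\bar L\in B)\big].$$

Under the law tilted by $\bar L^j$, the variables $\bar L$ and $1(\bar L<t)$ have non-positive covariance. Therefore $a_j\mathrm E[\bar L^{j+1}1(\bar L<t)]\le\mathrm E[\bar L^j1(\bar L<t)]$, and

$$0\le\sigma_j([1,t))\le\mathrm E[L^j1(L<t)]\le t^jH_1(t),\qquad1\le t\le\tau. \tag{A.6}$$

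Also, by (A.5),

$$t^{-j}|\sigma_j|(\mathrm dt)\le(1+a\tau)\,\mathrm P(\bar L\in\mathrm dt)\le\frac6\varepsilon\,\mathrm P(\bar L\in\mathrm dt). \tag{A.7}$$

*Step 3: sharing it among cells.* Take the scales $t_s$ and densities $f_s$ of Lemma 2. Let $S$ be the last index with $t_S\le\tau$. Put $b_{js}=\sigma_j([1,t_s))$, so that $b_{j0}=b_{j,S+1}=0$. For $0\le s\le S$ define

$$\sigma_{js}=\sigma_j|_{[t_s,t_{s+1})}+b_{js}\delta_{t_s}-b_{j,s+1}\delta_{t_{s+1}},$$

omitting the last term when $s=S$. Each $\sigma_{js}$ has total mass zero, and $\sum_s\sigma_{js}=\sigma_j$. Moreover,

$$\int\frac{|\sigma_{js}|(\mathrm dt)}{t^jH_m(t)}\le\frac{30}\varepsilon.$$

Indeed, the restriction of $\sigma_j$ contributes at most $24/\varepsilon$, by (A.7) and Lemma 2(c). Each added atom contributes at most $3/\varepsilon$, by (A.4) and (A.6).

Set $\rho_{j\ell}=\sum_{s\le S}f_s(\ell)\sigma_{js}$. This signed measure has total mass zero for each $\ell$, and $\int\rho_{j\ell}\,F(\mathrm d\ell)=\sigma_j$. Lemma 2(a) and (b) give

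$$\int t^{-j}(1\vee t/\ell)^m\,|\rho_{j\ell}|(\mathrm dt)\le\frac{3\cdot8\cdot30}\varepsilon. \tag{A.8}$$

*Step 4: the kernels.* The monomials $x^\kappa$, $|\kappa|\le m$, are linearly independent on the support of $Q$. Choose functions $\phi_\kappa$ on this support with $\int x^{\kappa'}\phi_\kappa\,\mathrm dQ=1(\kappa=\kappa')$ for $|\kappa|,|\kappa'|\le m$. Put

$$\psi_j=\sum_{|\kappa|=j}(\theta^\kappa-1)\mu_\kappa\phi_\kappa.$$

Then $|\psi_j|\le C_1\omega\varepsilon$, with $C_1$ depending only on $p,m$. Let $Q_t$ and $D_{jt}$ be the images of $Q$ and $t^{-j}\psi_jQ$ under $x\mapsto tx$. For $|\kappa|\le m$,

$$\int x^\kappa\,\mathrm dD_{jt}=1(|\kappa|=j)(\theta^\kappa-1)\mu_\kappa,\qquad|D_{jt}|\le C_1\omega\varepsilon\,t^{-j}Q_t. \tag{A.9}$$

Define

$$\Delta_\ell=\sum_{j=1}^m\Big[\ell^jD_{j\ell}-\int D_{jt}\,\rho_{j\ell}(\mathrm dt)\Big].$$

The moments in (A.9) do not depend on $t$, and $\rho_{j\ell}$ has total mass zero. Hence $\int x^\kappa\,\mathrm d\Delta_\ell=\ell^{|\kappa|}(\theta^\kappa-1)\mu_\kappa$ for $|\kappa|\le m$.

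The positive measure

$$R_\ell=\omega_0Q_{\ell\wedge\tau}+C_1\omega\varepsilon\sum_{j=1}^m\Big[Q_\ell+\int t^{-j}Q_t\,|\rho_{j\ell}|(\mathrm dt)\Big]$$

dominates $|\Delta_\ell|$. By (A.8), its scaled moments $r_\kappa(\ell)=\ell^{-|\kappa|}\int x^\kappa\,\mathrm dR_\ell$ are at most $C\omega_0$ for $|\kappa|\le m$. Fix $\omega_0$ so small that $\sum_\kappa r_\kappa(\ell)|\phi_\kappa|\le1/2$.

Let $P_\ell$ be $R_\ell$ plus the image of $[1-\sum_\kappa r_\kappa(\ell)\phi_\kappa]Q$ under $x\mapsto\ell x$. Let $P'_\ell=P_\ell+\Delta_\ell$. Both measures are positive and satisfy (A.3). The case $\kappa=0$ shows that they are probability measures. In addition,

$$P_\ell\ge\omega_0(Q_\ell+Q_{\ell\wedge\tau}). \tag{A.10}$$

*Step 5: the divergence.* Since $\int\rho_{j\ell}\,F(\mathrm d\ell)=\sigma_j$,

$$P'-P=\sum_{j=1}^m\mathrm E\big[1(L>\tau)L^jD_{jL}+a_j\bar L^{j+1}D_{j\bar L}\big].$$

By (A.5), $1(L>\tau)\le a\bar L$. Together with $a_j\le a$, (A.9) and (A.10), this yields $|P'-P|\le C\omega\varepsilon\,\mathrm E[a\bar L\,P_L]$. For bounded $h$, the Cauchy–Schwarz inequality and (A.5) now give

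$$\Big|\int h\,\mathrm d(P'-P)\Big|^2\le C\omega^2\varepsilon^2a^2\,\mathrm E\bar L^2\int h^2\,\mathrm dP\le\frac{C\omega^2}n\int h^2\,\mathrm dP.$$

This is the required bound on $\chi^2(P'\|P)$. □

### A.3 Completion of the proof

Let $\theta_{ki}=\exp[(\beta'_i-\beta_i)^{\mathsf T}\mathbf z_k]$. Apply Lemma 1 in each cell with $\omega=Kc$, obtaining kernels $P_{k,\ell}$ and $P'_{k,\ell}$.

In the model with parameter $\beta$, draw $U_k$ from $P_{k,L_k}$ and put $\xi_k=U_k/L_k$. In the model with parameter $\beta'$, draw $U_k$ from $P'_{k,L_k}$ and put $\xi_{ki}=U_{ki}/(L_k\theta_{ki})$. Both choices satisfy (A.1).

Let $\eta=0$. In both models the random intensity of type $i$ equals

$$2^dv^{-1}\exp(\beta_i^{\mathsf T}\mathbf z_k)\,U_{ki}$$

on the part of $A_k^\circ$ covered by a ball, and it vanishes on the rest of $A_k$. So $X\cap W$ is generated from $(U_1,\dots,U_n)$ by the same Markov kernel in both models. The $U_k$ are independent, and the chi-squared divergence between their two joint laws is at most $\exp(C\omega^2)-1$. For small $c$ the total variation distance is therefore at most $1/8$, which proves (c).

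Finally, the open balls of radius $\|\beta-\beta'\|/2$ around $\beta$ and $\beta'$ are disjoint. By (c), the two error probabilities of any estimator sum to at least $3/4$. □

## B Proof of Theorem 2

### B.1 Moment bounds

Colour the cells by the residues of their centres modulo $\lceil K\rceil+2$. By B3, cells of one colour are mutually independent. Hence, if each $h_k$ depends only on the restriction of $(\lambda_0,X)$ to $A_k$,

$$\operatorname{Var}\sum_kh_k\le C\sum_k\mathrm Eh_k^2. \tag{B.1}$$

Write $\mathrm E_0$ for expectation given $\lambda_0$. By B1 and B2, $\mathrm E_0N_k\ge L_k$ and $\mathrm E_0N_k^j\le CL_k^j$ for $j\le m$. The Paley–Zygmund inequality then gives $\mathrm P(N_k\ge L_k/2\mid\lambda_0)\ge c$. If $\widehat H_j$ denotes $H_j$ computed from $\widehat F$, it follows that

$$cH_j(T)\le\mathrm E\widehat H_j(T)\le CH_j(T),\qquad1\le j\le m. \tag{B.2}$$

Let $\mathbf e_k$ be the gradient of $\sum_i\sum_{u\in X_i\cap A_k}\log\mathrm p_i(u;\cdot)$ at the true $\beta$. Let $J_k=\sum_i\sum_{u\in X_i\cap A_k}\mathbf z(u)\mathbf z(u)^{\mathsf T}$. Both have norm at most $CN_k$, and Campbell's formula gives $\mathrm E_0\mathbf e_k=0$. Put $\mathbf e(T)=\sum_kw_k(T)\mathbf e_k$ and $J(T)=\sum_kw_k(T)J_k$.

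We have $\|w_k(T)\mathbf e_k\|\le CT$, and also

$$\|\mathrm E_0w_k(T)\mathbf e_k\|=\|\mathrm E_0[1-w_k(T)]\mathbf e_k\|\le C\,\mathrm E_0(N_k-T)_+\le CL_k^m/T^{m-1}.$$

Taking the smaller bound in each cell gives

$$\|\mathrm E\,\mathbf e(T)\|\le CnTH_m(T)\le CnG_1(T)\,\varepsilon_n(T;F). \tag{B.3}$$

For a unit vector $x$, let $S_k=x^{\mathsf T}J_kx$. Bounded PCFs and $L_k\ge1$ imply $\mathrm E_0S_kN_k\le CL_k\mathrm E_0S_k$. Since $w_k(T)\ge T/(T+N_k)$, the Cauchy–Schwarz inequality gives, whenever $\mathrm E_0S_k>0$,

$$\mathrm E_0w_k(T)S_k\ge\frac{T(\mathrm E_0S_k)^2}{\mathrm E_0[S_k(T+N_k)]}\ge c\min(1,T/L_k)\int_{A_k}(x^{\mathsf T}\mathbf z)^2\lambda_0\,\mathrm du.$$

The outer inequality is trivial when $\mathrm E_0S_k=0$. Thus B4, at the same value of $T$, yields

$$\mathrm EJ(T)\succeq cnG_1(T)I_q. \tag{B.4}$$

### B.2 The selected cap is nearly optimal

For any distribution on $[0,\infty)$, the quantity $\varepsilon_n(T;\cdot)\wedge1$ is within absolute constant factors of

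$$\frac{(H_m+1/n)+\sqrt{(H_2+1/n)/n}}{H_1+1/n}. \tag{B.5}$$

To see this, use $H_m\le H_2\le H_1$. If $H_1\ge1/n$, then $\varepsilon_n(T;\cdot)$ is at most $3$ and is within a factor two of (B.5). If $H_1<1/n$, then $\varepsilon_n(T;\cdot)>1$ and (B.5) lies in $[1,2]$.

By Lemma 3, with probability at least $1-\gamma/2$, the values of (B.5) for $F$ and $\widehat F$ are within a constant factor for all $T$ simultaneously. On this event, the minimizing property of $\widehat T$ implies $\varepsilon_n(\widehat T;F)\wedge1\le\Gamma\varepsilon_n(F)$, where $\Gamma\ge1$ may depend on $\gamma$.

Put $r=\Gamma\varepsilon_n(F)$. By the choice of $C_\gamma$ we may assume $r\le1/8$. Then $\widehat T$ lies in the compact non-random set

$$\mathcal T=\{T\ge1:\varepsilon_n(T;F)\le r\}.$$

### B.3 Fluctuations over all nearly optimal caps

Suppose $G_1(T')\ge2G_1(T)$. Then

$$\tfrac12G_1(T')\le\mathrm E[(L\wedge T')1(L>T)]\le\sqrt{G_2(T')\,\mathrm P(L>T)},$$

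so that

$$G_1(T')^2/G_2(T')\le4\,\mathrm P(L>T). \tag{B.6}$$

If also $T\in\mathcal T$, then

$$\mathrm P(L>T)\le H_m(T)\le rH_1(T)\le rH_1(T)^2/H_2(T).$$

Writing $V=G_2/(nG_1^2)=H_2/(nH_1^2)$, we obtain $V(T)\le4rV(T')\le V(T')/2$.

Define $b_1=\max\mathcal T$ and $b_{s+1}=\max\{T\in\mathcal T:G_1(T)\le G_1(b_s)/2\}$, stopping when the set is empty. The sequence is finite because $G_1\ge1$. Each $T\in\mathcal T$ satisfies $T\le b_s$ and $G_1(T)>G_1(b_s)/2$ for some $s$. By the preceding paragraph, $\sum_sV(b_s)\le2V(b_1)\le2r^2$.

Every entry $Z(T)$ of $\mathbf e(T)$ or $J(T)$ has the form required in Lemma 4. Therefore

$$\mathrm E\sup_{T\in\mathcal T}\frac{|Z(T)-\mathrm EZ(T)|^2}{n^2G_1(T)^2}\le C\sum_sV(b_s)\le Cr^2.$$

Combine Markov's inequality with (B.3), (B.4) and Section B.2. With probability at least $1-\gamma$,

$$\|\mathbf e(\widehat T)\|\le\Gamma'r\,nG_1(\widehat T),\qquad J(\widehat T)\succeq(c-\Gamma'r)\,nG_1(\widehat T)I_q,$$

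where $\Gamma'$ may depend on $\gamma$. For $C_\gamma$ large enough, $r$ is so small that Lemma 5 applies and gives $\|\widehat\beta-\beta\|\le C\Gamma'r\le C_\gamma\varepsilon_n(F)$. □

## C Proofs of the propositions and corollaries

### C.1 Proof of Proposition 1

If $\lambda_0$ is observed, use the weights $w_k=1/L_k$. The weighted score has mean zero because $\mathrm E_0\mathbf e_k=0$.

In the Poisson case use $w_k(1)$. Given $\lambda_0$ and all locations, the types are independent with probabilities $\mathrm p_i(u;\beta)$. The weighted score again has mean zero.

In both cases $\mathrm E\sum_kw_kJ_k\succeq cnI_q$, by B4 and (B.4) respectively. By (B.1), the entries of the score and of $\sum_kw_kJ_k$ have variances at most $Cn$. Lemma 5 completes the proof. □

### C.2 Proof of Corollary 1

By Theorems 1 and 2 it suffices to evaluate $\varepsilon_n(F)$. Part (a) holds because $\varepsilon_n(F)$ decreases to $\inf_TH_m/H_1$.

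Since $H_1(T)\ge1/T$ and $H_m\le H_2$, we always have

$$\varepsilon_n(T;F)\le2T[H_2(T)+1/n]. \tag{C.1}$$

If $\mathrm EL^2<\infty$, the choice $T=\sqrt n$ gives $\varepsilon_n(F)=O(n^{-1/2})$.

Conversely, suppose $\varepsilon_n(F)=O(n^{-1/2})$, and let $T_n$ be minimizers in (3.2). Then $T_n\to\infty$, because $H_m/H_1\ge T^{1-m}$. The ratio $G_2(T_n)/G_1(T_n)^2\le n\varepsilon_n(F)^2$ is bounded. If $\mathrm EL=\infty$, then (B.6) holds with $T'=T_n$ for every fixed $T$ and all large $n$, which contradicts this boundedness. So $\mathrm EL<\infty$, and then $\mathrm EL^2=\lim G_2(T_n)<\infty$. This proves (b).

For the Pareto law, $H_j(T)=T^{-j}(1+j\int_1^Tt^{j-1-\alpha}\mathrm dt)$. If $\alpha<2$, the numerator in (3.2) is of order $T^{-\alpha}+1/n$. The denominator is of order $1/T$, $(1+\log T)/T$ or $T^{-\alpha}$, according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. Minimizing gives the stated rates.

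If $\alpha=2$, then $\varepsilon_n(T;F)\ge c[1/T+\sqrt{(1+\log T)/n}\,]\ge c\sqrt{\log n/n}$. The bound (C.1) with $T=\sqrt{n\log n}$ matches this. □

### C.3 Proof of Corollary 2

*Upper bounds.* For $\alpha<1$ the zero estimator suffices. For $\alpha\ge1$ we have $\sum_kL_k\le Mn$. The left side of B4 increases with $T$, so B4 holds for all $T$ with $KM$ in place of $K$, and Theorem 2 applies.

If $a=\alpha\wedge2>1$, then $H_2(T)\le MT^{-a}$, and we take $T=n^{1/a}$ in (C.1). If $\alpha=1$, then $\int_1^\infty H_2(T)\,\mathrm dT\le2\mathrm EL\le2M$. Some $T\in[1,\sqrt n]$ therefore has $TH_2(T)\le4M/\log n$, and (C.1) gives $\varepsilon_n(F)\le C/\log n$.

*Lower bounds.* Suppose $F$ satisfies

$$\mathrm EL^\alpha-1\le(M-1)/8. \tag{C.2}$$

Condition the two models of Section A on $\lambda_0$. The conditional laws satisfy B1–B3, and B4 for $T=1$. By Markov's inequality they belong to $\mathcal M_n(\alpha,M)$ with probability at least $7/8$. Hence every estimator has error at least $c\varepsilon_n(F)$ with probability at least $3/8-1/8$ under some member of that class. It remains to choose $F$.

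For $\alpha\ge2$, take $F=\delta_1$.

For $1\le\alpha<2$, let $r=c_0n^{1/\alpha-1}$ if $\alpha>1$ and $r=c_0/\log n$ if $\alpha=1$. For large $n$ define $F$ by $\mathrm P(L>t)=r/t$ for $1\le t<nr$ and $\mathrm P(L>nr)=0$. Then $\mathrm EL^\alpha-1=\alpha r\int_1^{nr}t^{\alpha-2}\mathrm dt$, so (C.2) holds for small $c_0$. For every $T\ge1$ we have $H_m(T)+1/n\ge r/T$ and $H_1(T)\le M/T$. Thus $\varepsilon_n(F)\ge r/M$.

For $\alpha<1$, take $\mathrm P(L>t)=c_0t^{-b}$ for $t\ge1$, where $b=(1+\alpha)/2$. Again (C.2) holds for small $c_0$. Here $H_m(T)\ge c_0T^{-b}$ and $H_1(T)\le CT^{-b}$, so $\varepsilon_n(F)\ge c$.

*The unweighted estimator.* Let $a=\alpha\wedge2>1$. Independent centred variables satisfy $\mathrm E|\sum_kZ_k|^a\le2\sum_k\mathrm E|Z_k|^a$ (von Bahr and Esseen, 1965). Applied to each colour and coordinate, this gives $\mathrm E\|\sum_k\mathbf e_k\|^a\le C\sum_kL_k^a\le Cn$. By (B.1) and (B.4), $\sum_kJ_k\succeq J(1)\succeq cnI_q$ with probability tending to one. Lemma 5 gives the error $O_P(n^{1/a-1})$.

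Finally, take $\mathbf z\equiv1$, $\beta=0$, $\lambda_0=1+(M-1)n1_{A_1}$, and the latent field $Y^Q$. This model belongs to $\mathcal M_n(1,M)$. The unweighted estimator of $\beta_1$ is the log ratio of the total counts of types $1$ and $p$. Since $Y^Q$ is bounded and has finite range, this estimator converges in law to

$$\log\frac{1+(M-1)\int_{A_1}Y_1^Q\,\mathrm du}{1+(M-1)\int_{A_1}Y_p^Q\,\mathrm du},$$

which is non-zero with positive probability. On the other hand $H_2(\sqrt n)\le2/n$, so (C.1) gives $\varepsilon_n(F)\le6n^{-1/2}$. □

### C.4 Proof of Proposition 2

Put $t=n^{1/(2m-\alpha)}$ and $\pi=\omega t^{-m}$, with $0<\omega\le1/2$. Let

$$x^\pm=(1\pm\tfrac12,\tfrac12,\dots,\tfrac12),\qquad Q^\pm=(1-\pi)Q+\pi\delta_{tx^\pm}.$$

The means $\nu_i^\pm=1-\pi+\pi tx_i^\pm$ lie in $[1/2,2]$, and $\nu_p^+=\nu_p^-=:\nu_p$.

In Section A.1, give all balls independent marks $(\xi_i/\nu_i^\pm)_{i\le p}$ with $\xi\sim Q^\pm$, independently of the background (A.2). Take $\beta_i^\pm=\log(\nu_i^\pm/\nu_p)$. The latent field is stationary and isotropic. The marks have mean one and moments at most $2\cdot3^m$ up to order $m$. Both models therefore belong to $\mathcal P_n(F)$, and

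$$\beta_1^+-\beta_1^-\ge\pi t/2=(\omega/2)\,n^{-(m-1)/(2m-\alpha)}.$$

For $\eta=0$, the data are generated from $n$ independent copies of $L\xi$ by the same kernel in both models. Let $R$ be the law of $L\xi$ when $\xi\sim Q$. Under $Q^\pm$ the law is $(1-\pi)R+\pi R^\pm$, where $R^\pm$ is the law of $tLx^\pm$.

By the scaling property of the Pareto law, $R^\pm$ arises from $R$ by conditioning on $\{L>t,\ \xi=x^\pm\}$. Hence $\mathrm dR^\pm/\mathrm dR\le(m+1)^pt^\alpha$. The chi-squared divergence of either mixture from $R$ is then at most

$$\pi^2(m+1)^pt^\alpha=(m+1)^p\omega^2/n.$$

For small $\omega$, both product laws are within $1/16$ of $R^{\otimes n}$ in total variation. We conclude as in Section A.3. □

## D Auxiliary lemmas

The scales in the next lemma form a discretizing sequence, a standard device for quasi-concave functions (see Gogatishvili and Pick, 2003).

**Lemma 2.** *Let $F$ be a distribution on $[1,\infty)$. There is a sequence $1=t_0<t_1<\cdots$, which either tends to infinity or ends with the value $\infty$, and for each finite $t_s$ a probability density $f_s$ with respect to $F$, such that:*

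*(a) for each $\ell$, at most three of the $f_s(\ell)$ are non-zero;*

*(b) $f_s(\ell)(1\vee t/\ell)^m\le8/H_m(t)$ for all $\ell\ge1$ and all finite $t\in[t_s,t_{s+1}]$;*

*(c) $\mathrm E[1(t_s\le\bar L<t_{s+1})/H_m(\bar L)]\le4$, where $\bar L=L\wedge\tau$ and $\tau\ge1$ is arbitrary.*

*Proof.* Write $H=H_m$ and $G=G_m$. Both are positive and continuous, $H$ decreases to zero, and $G$ is non-decreasing. Put $t_{-1}=0$, $t_0=1$ and

$$t_{s+1}=\inf\{t>t_s:H(t)\le H(t_s)/4\ \text{ and }\ G(t)\ge4G(t_s)\},\qquad s\ge0,$$

with $\inf\emptyset=\infty$. As $G(t)/H(t)=t^m$, we have $t_{s+1}^m\ge16t_s^m$. By continuity and monotonicity, at least one of the following holds for each $s$:

- (I) $t_{s+1}<\infty$ and $H\ge H(t_s)/4$ on $[t_s,t_{s+1}]$;
- (II) $G\le4G(t_s)$ at every finite point of $[t_s,t_{s+1}]$.

Consider $H(t_s)=\mathrm E(1\wedge L/t_s)^m$. The event $\{L>t_{s+1}\}$ contributes at most $H(t_{s+1})\le H(t_s)/4$, where $H(\infty)=0$. The event $\{L\le t_{s-1}\}$ contributes at most $G(t_{s-1})/t_s^m\le H(t_s)/4$. So the probability density $h_s$ proportional to $(1\wedge\ell/t_s)^m1(t_{s-1}<\ell\le t_{s+1})$ satisfies

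$$h_s(\ell)\le\frac{2(1\wedge\ell/t_s)^m}{H(t_s)}=\frac{2(\ell\wedge t_s)^m}{G(t_s)}.$$

Take $f_s=h_{s+1}$ if (I) holds, and $f_s=h_s$ otherwise. Each $f_s$ vanishes outside the three consecutive intervals $(t_i,t_{i+1}]$ with $|i-s|\le1$, which gives (a).

Let $t\in[t_s,t_{s+1}]$ be finite. In the first case, $H(t_{s+1})\ge H(t)/4$ gives $f_s(\ell)\le8(1\wedge\ell/t)^m/H(t)$. In the second, $G(t_s)\ge G(t)/4$ gives $f_s(\ell)\le8(\ell\wedge t)^m/G(t)$. These bounds coincide and prove (b).

In the first case, the expectation in (c) is at most $4\mathrm P(L\ge t_s)/H(t_s)\le4$. In the second, write $1/H(\bar L)=\bar L^m/G(\bar L)$ to bound it by $G(\tau\wedge t_{s+1})/G(t_s)\le4$. □

**Lemma 3.** *Under B1–B3, for each $\gamma\in(0,1)$ there is a constant $\Gamma$, not depending on $n$ or $F$, such that with probability at least $1-\gamma/2$,*

$$\Gamma^{-1}\le\frac{\widehat H_j(T)+1/n}{H_j(T)+1/n}\le\Gamma\qquad\text{for all }T\ge1\text{ and }j\in\{1,2,m\}.$$

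*Proof.* Fix $j$, and put $S(T)=n\widehat H_j(T)$ and $s(T)=\mathrm ES(T)$. Both are non-increasing, and $s$ is continuous with limit zero. The summands of $S$ lie in $[0,1]$, so (B.1) gives $\operatorname{Var}S(T)\le Cs(T)$. By (B.2) it suffices to compare $S+1$ with $s+1$.

Let $B\ge1$. If $s(1)<B$, then (B.2) gives $S\le n\le CB$, and the comparison is trivial. Otherwise choose $1=T_0<\dots<T_I$ with $s(T_i)=2^{-i}s(1)$ and $B\le s(T_I)<2B$. By Chebyshev's inequality, $|S(T_i)-s(T_i)|\le s(T_i)/2$ for all $i$, except with probability at most $\sum_iC/s(T_i)\le2C/B$.

On this event, monotonicity gives $s/4\le S\le3s$ on $[1,T_I]$, and $\max(S,s)\le3B$ beyond $T_I$. Take $B$ to be a large multiple of $1/\gamma$. □

**Lemma 4.** *Assume B1–B3. Let $Z(T)=\sum_k\zeta_k(N_k\wedge T)$, where $\zeta_k$ is a function of $X\cap A_k$ and $|\zeta_k|\le C$. Then, for $b\ge1$,*

$$\mathrm E\sup_{1\le T\le b}|Z(T)-\mathrm EZ(T)|^2\le CnG_2(b).$$

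*Proof.* It suffices to treat the cells of one colour, which are independent. By symmetrization, the expectation is at most $4\,\mathrm E\sup_T|\sum_ks_k\zeta_k(N_k\wedge T)|^2$, where the $s_k$ are independent random signs.

Given $X$, order the non-empty cells by increasing $N_k$. The factors $(N_k\wedge T)/(N_k\wedge b)$ lie in $[0,1]$ and are non-increasing in this order. Summation by parts therefore bounds the supremum by the largest absolute partial sum of the terms $s_k\zeta_k(N_k\wedge b)$. By Doob's inequality, its conditional second moment is at most $C\sum_k(N_k\wedge b)^2$. Now apply (B.2). □

**Lemma 5.** *Under B1 there is $c>0$ with the following property. Suppose that $\sum_kw_kJ_k\succeq sI_q$ for some $s>0$, and that $\mathbf e=\sum_kw_k\mathbf e_k$ has norm at most $cs$. Then (3.1) has a unique maximizer, at distance at most $\|\mathbf e\|/(cs)$ from the true $\beta$.*

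*Proof.* The negative Hessian of (3.1) is $\sum_kw_k\sum_u\mathbf A(u)\otimes\mathbf z(u)\mathbf z(u)^{\mathsf T}$. The inner sum runs over the points in $A_k$, and $\mathbf A=[\mathrm p_i1(i=l)-\mathrm p_i\mathrm p_l]_{i,l<p}$. As in Lemma 1 of HXGW, the Cauchy–Schwarz inequality gives $\mathbf A\succeq\mathrm p_p\operatorname{diag}(\mathrm p_1,\dots,\mathrm p_{p-1})$.

On the unit ball around $\beta$, the negative Hessian is therefore at least $3csI$ for some $c>0$. So

$$\mathcal L(\beta+h)-\mathcal L(\beta)\le\|\mathbf e\|\,\|h\|-\tfrac32cs\|h\|^2,\qquad\|h\|\le1.$$

The right side is negative when $\|h\|=1$. As $\mathcal L$ is concave, and strictly concave on the ball, it has a unique maximizer $\beta+h$, which lies inside the ball. There the left side is non-negative, so $\|h\|\le\|\mathbf e\|/(cs)$. □
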